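\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Haus}{\mathcal H}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\GLR}{GLR}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Sharp Dimension Law for Slow Pure Exploration Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pure exploration with error probability $\delta$, the value $D_\mu$ of a zero-sum game gives the leading term $L/D_\mu$ of the sample complexity, where $L=\log(1/\delta)$. Degenne, Koolen and M\'enard showed that a remainder of order $\sqrt{L\log L}$ is achievable for every query and every bandit structure.

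We determine how far the exponent $1/2$ can be lowered in that generality. For every $K\ge2$ we construct a yes/no question about $K$ Gaussian arms on which all exponents occur. For each $\alpha\in[0,1/2]$, the bandits whose best possible remainder has exponent $\alpha$ form a set of Hausdorff dimension $K-2\alpha$, inside every open subset of a box.

We then prove that no problem has larger slow sets. For any query and structure, a single sampling rule, which does not depend on $\delta$, has remainder $O(L^\alpha\log^5L)$ outside a set of zero $(K-2\alpha)$-dimensional measure. In particular the remainder is polynomial in $\log\log(1/\delta)$ at almost every bandit, with no smoothness, convexity or uniqueness assumption on the game.
\end{abstract}

\section{Introduction}

We study the second-order cost of answering a question about a stochastic environment by sequential experiments. The first-order cost is the inverse value of a game \cite{chernoff,gk,dk}. By solving that game on the fly, Degenne, Koolen and M\'enard \cite{dkm} come within a square-root remainder of it, whatever the question. They leave open whether faster rates are available, and name two obstacles: the best-response value is not smooth, and their overhead is dominated by concentration rather than regret. We measure the set of environments on which these obstacles are real.

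The environment is a $K$-armed bandit from a one-parameter exponential family. We identify it with its mean vector $\mu=(\mu^1,\dots,\mu^K)$ and write $d(x,y)$ for the relative entropy between the laws with means $x$ and $y$. A \emph{problem} consists of a set $\M$ of bandits, a finite set $\mathcal I$ of answers and a non-constant map $i^*:\M\to\mathcal I$. In round $t$ an algorithm pulls an arm $k_t$ and sees a sample $X_t$. It stops at time $\tau_\delta$ with an answer $\hat\imath$, and it is \emph{$\delta$-correct} if $\Prob_\mu(\tau_\delta<\infty,\ \hat\imath\ne i^*(\mu))\le\delta$ for all $\mu\in\M$.

Let $\neg i=\{\lambda\in\M:i^*(\lambda)\ne i\}$ and let $\triangle_K$ be the simplex. The Pure Exploration Game at $\mu$ has value
\[
D_\mu=\sup_{w\in\triangle_K}\ \inf_{\lambda\in\neg i^*(\mu)}\ \sum_{k=1}^K w^k d(\mu^k,\lambda^k).
\]
Write $L=\log(1/\delta)$ and $\M_+=\{\mu\in\M:D_\mu>0\}$. On $\M_+$, every $\delta$-correct algorithm needs $L/D_\mu-O(1)$ samples in expectation \cite{gk}. Our objects of study are the \emph{optimal remainder} and its \emph{exponent},
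\[
R_\mu(\delta)=\inf_{\delta\text{-correct algorithms}}\E_\mu[\tau_\delta]-\frac{L}{D_\mu},
\qquad
\alpha^*(\mu)=\limsup_{\delta\to0}\frac{\log\max\{1,R_\mu(\delta)\}}{\log L}.
\]
The infimum allows algorithms tailored to $\mu$, so a lower bound on $R_\mu$ applies to all of them. The result of \cite{dkm} is that $R_\mu(\delta)=O(\sqrt{L\log L})$, hence $\alpha^*\le1/2$.

\paragraph{Our contributions.}
We prove that for all $K\ge2$ and $\alpha\in[0,1/2]$,
\begin{equation}\label{eq:law}
\max_{K\text{-armed problems}}\ \dim_{\mathrm H}\{\mu\in\M_+:\alpha^*(\mu)\ge\alpha\}=K-2\alpha,
\end{equation}
where $\dim_{\mathrm H}$ is Hausdorff dimension and the maximum ranges over the problems covered by \cite{dkm}.

One example attains the maximum for all $\alpha$ at once (Theorem~\ref{th:lower}). It asks whether $\mu$ belongs to a certain convex set. Bandits that need a remainder of order $\sqrt L$ are dense in a box, and so are bandits with any smaller exponent. Thus the exponent of \cite{dkm} cannot be improved on any open subset of that box.

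The matching upper bound (Theorem~\ref{th:upper}) says that, in this example as in every other, the remainder drops from $\sqrt{L\log L}$ to $\log^5L$ at Lebesgue almost every bandit. The example shows that this cannot be proved by finding a neighbourhood on which the game is smooth. We instead show that the saddle points of every Pure Exploration Game obey a weighted monotonicity inequality, which limits how often they can move fast (Theorem~\ref{th:regular}). We exploit this with a sampling rule that absorbs the noise in the observations at all time scales.

\paragraph{Related work.}
Finite-confidence bounds after \cite{dkm} include those for Frank--Wolfe sampling \cite{wtp}, for Gaussian best arm identification \cite{bgk}, and for Track-and-Stop itself \cite{pbc}, where the remainder is $L^{3/4}$ up to logarithms. The first-order constant beyond exponential families is identified in \cite{ds}. We know of no earlier remainder with exponent below $1/2$ for general queries, and of no earlier estimate of the size of the slow sets.

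More is known when $\M$ is finite. Without a choice of arms, tied alternatives produce a $\sqrt L$ term \cite{dtv,ls}, and our lower bound uses this mechanism. With a choice of arms, Keener \cite{keener} and Lalley and Lorden \cite{ll} obtain second-order efficiency under non-degeneracy conditions. The idea of steering tied likelihood ratios back together is theirs. Intermediate orders such as a fourth root appear in \cite{beyond}. For a one-sided test on one arm, not knowing the mean already costs order $\log L$ \cite{pollak}.

Our regularity proof adapts Minty's device of inverting a monotone map plus the identity \cite{minty,aa}. The formula \eqref{eq:law} has the same shape as the singularity spectrum of typical convex functions \cite{bs}, although $\mu\mapsto D_\mu$ is in general neither convex nor concave. Building a full spectrum from jumps at dyadic points is classical in multifractal analysis \cite{jaffard}.

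\section{An algorithm that is fast outside small sets}

Algorithm~\ref{alg} keeps the stopping rule and the cumulative tracking used in \cite{gk,dkm}. What changes is the sequence of weights being tracked.

\subsection{Model and assumption: exponential families with bounded means}

Let $\Theta$ be the open interval of means of the family. Then $d(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$ for a smooth convex function $\phi$ on $\Theta$. Our only assumption is that of \cite{dkm}.

\begin{assumption}\label{ass}
$\M\subseteq[\mu_{\min},\mu_{\max}]^K$ for a compact interval $[\mu_{\min},\mu_{\max}]\subset\Theta$.
\end{assumption}

Fix an integer $n_0$ such that $I=[\mu_{\min}-n_0^{-1/2},\mu_{\max}+n_0^{-1/2}]\subset\Theta$. On $I^2$ the function $d$ is Lipschitz, and $d(x,y)\le B(x-y)^2$ for some $B$. We write $|\cdot|$ for the Euclidean norm, $\Haus^s$ for $s$-dimensional Hausdorff outer measure, and $\Lambda_i$ for the closure of $\neg i$.

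\subsection{Algorithmic ingredients}

\paragraph{Stopping and recommendation rules.}
Let $\mathcal L_t(x)$ be the likelihood of the first $t$ samples under the bandit $x$, and let $\GLR_t(\lambda)=\sup_{x\in I^K}\log(\mathcal L_t(x)/\mathcal L_t(\lambda))$. We stop and answer $i$ as soon as $\inf_{\lambda\in\neg i}\GLR_t(\lambda)$ exceeds
\[
\beta(t,\delta)=(1+1/L)\bigl(L+K\log(2L+1)+(K+1)\log(t+1)\bigr).
\]
This is $\delta$-correct with any sampling rule (Lemma~\ref{lem:correct}).

\paragraph{Restricted games.}
A restricted game is a triple $\pi=(i,S,\omega)$ with $i\in\mathcal I$, $\emptyset\ne S\subseteq[K]$ and $\omega\in\{\frac1K,\frac1{K+1},\dots\}$. Let $\triangle_\pi$ be the set of $w\in\triangle_K$ that are at least $\omega$ on $S$ and zero elsewhere. For $x\in I^K$ put
\[
D_\pi(x)=\max_{w\in\triangle_\pi}\ \min_{\lambda\in\Lambda_i}\ \sum_{k\in S}w^kd(x^k,\lambda^k),
\qquad D_*(x)=\max_\pi D_\pi(x),
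\]
and let $w_\pi(x)$ be the maximiser of least norm. Both $D_\pi$ and $w_\pi$ depend only on the restriction $x^S\in I^S$. The maximum over $\pi$ is attained because the sets $\triangle_\pi$ cover the simplex. For $\mu\in\M$ we have $D_*(\mu)=D_\mu$, since $\mu\in\Lambda_i$ for every wrong answer $i$. We fix an enumeration of the restricted games.

\paragraph{Mixing the corners of a box.}
Optimistic Track-and-Stop \cite{dkm} solves the game at one point of a confidence box. We solve it at all corners of boxes of many sizes, and mix the solutions.

\begin{lemma}\label{lem:corners}
Suppose that the corners $\hat\mu^S+h\{-1,1\}^S$ lie in $I^S$, and let $y\in[-\omega h,\omega h]^S$. There is a distribution $\rho$ on these corners such that $\E_{x\sim\rho}[w_\pi^k(x)(x^k-\hat\mu^k)]=y^k$ for all $k\in S$.
\end{lemma}
\begin{proof}
For $\theta\in\R^S$, the corner $x$ with the signs of $\theta$ gives $\sum_k\theta^kw_\pi^k(x)(x^k-\hat\mu^k)\ge\omega h\|\theta\|_1\ge\langle\theta,y\rangle$. So no hyperplane strictly separates $y$ from the vectors $(w_\pi^k(x)(x^k-\hat\mu^k))_{k\in S}$.
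\end{proof}

The algorithm takes the $\rho$ of least norm. At scale $j$ it chooses $y$ from the noise of the last $2^j$ rounds, adds a little of the corresponding mixture to its weights, and withdraws it $2^j$ rounds later.

\begin{algorithm}[t]
\caption{Multiscale tracking. The stopping rule is checked after every pull.}\label{alg}
\begin{algorithmic}[1]
\For{epoch $n=n_0,n_0+1,\dots$}
\State Pull every arm $n^2$ times.
\State Let $\hat\mu$ be the empirical mean of all samples so far, projected on $[\mu_{\min},\mu_{\max}]^K$.
\State Let $\pi=(i,S,\omega)$ be the first restricted game with $D_\pi(\hat\mu)\ge D_*(\hat\mu)-n^{-1/4}$.
\State Let $\gamma=\omega/(4n)$, $\mathcal J=\{j\in\mathbb N:n^5\le2^j<4^n\}$ and $h_j=n^22^{-j/2}$.
\State For $t\le0$ set $N_t=Y_t=0\in\R^S$ and $\bar w_{j,t}=w_\pi(\hat\mu)$.
\For{$t=1,\dots,2^n$} \Comment{Time local to the epoch}
\For{$j\in\mathcal J$}
\State Let $y_{j,t}$ be $(Y_{t-1}-Y_{t-1-2^j})/(\gamma2^{j+1})$, clipped to $[-\omega h_j,\omega h_j]^S$.
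\State Get $\rho_{j,t}$ from Lemma~\ref{lem:corners} for $(h_j,y_{j,t})$. Let $\bar w_{j,t}=\E_{x\sim\rho_{j,t}}w_\pi(x)$.
\EndFor
\State Let $w_t=w_\pi(\hat\mu)+\gamma\sum_{j\in\mathcal J}(\bar w_{j,t}-\bar w_{j,t-2^j})$.
\State Pull $k_t\in\argmax_{k\in S}\bigl(\sum_{s=1}^tw_s^k-N_{t-1}^k\bigr)$ and observe $X_t$. \Comment{Tracking}
\State Set $N_t^k=N_{t-1}^k+\mathbf 1\{k_t=k\}$ and $Y_t^k=Y_{t-1}^k+\mathbf 1\{k_t=k\}(X_t-\hat\mu^k)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Tracking.}
Since $\gamma|\mathcal J|\le\omega/2$, each $w_t$ is a probability vector on $S$ with coordinates at least $\omega/2$. The quantities compared in the tracking step sum to one, so the largest is positive. By induction $N_t^k\le\sum_{s\le t}w_s^k+1$ for all $k$. Summing over the other arms gives
\begin{equation}\label{eq:track}
\Bigl|N_t^k-\sum_{s=1}^tw_s^k\Bigr|\le K .
\end{equation}

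\subsection{Proof scheme and sample complexity result}

The performance of the algorithm at $\mu$ is governed by the following property of the game.

\begin{definition}\label{def:regular}
Let $\alpha\in[0,1/2]$. A point $\mu\in I^K$ is \emph{$\alpha$-regular} if for every restricted game $\pi=(i,S,\omega)$ there are $g\in\R^S$ and $C<\infty$ such that, for all $x\in I^S$,
\[
D_\pi(x)\ge D_\pi(\mu)+\sum_{k\in S}g^k\,w_\pi^k(x)\,(x^k-\mu^k)-C|x-\mu^S|^{2-2\alpha}.
\]
\end{definition}

\begin{theorem}\label{th:regular}
Under Assumption~\ref{ass}, every point of $I^K$ is $\frac12$-regular. For $\alpha\in[0,\frac12)$, the points that are not $\alpha$-regular form an $\Haus^{K-2\alpha}$-null set.
\end{theorem}

The proof is in Appendix~\ref{app:regular}. We outline how regularity is used, ignoring logarithms; Appendix~\ref{app:upper} has the full argument.

Consider an epoch in which $D_\pi(\mu)=D_\mu$. The weights are designed so that the counts and sample sums at time $t$ nearly match those of a noiseless experiment. That experiment spends time $\sigma_t(\mathrm dx)$ playing $w_\pi(x)$ and observing exactly $x$, for a positive measure $\sigma_t$ of mass $t$. The log-likelihood ratio $\ell_\lambda^k(X)$ of $\mu$ against $\lambda$ is affine in the sample $X$ of arm $k$. Hence for every alternative $\lambda$,
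\begin{align*}
\sum_{s\le t}\ell_\lambda^{k_s}(X_s)
&\approx\int\sum_kw_\pi^k(x)\,\ell_\lambda^k(x^k)\,\mathrm d\sigma_t&&\text{(matching)}\\
&\ge\int\bigl(D_\pi(x)-B|x-\mu^S|^2\bigr)\,\mathrm d\sigma_t&&\text{(game)}\\
&\gtrsim tD_\mu+\sum_{s\le t}g^{k_s}(X_s-\mu^{k_s})-C\int|x-\mu^S|^{2-2\alpha}\,\mathrm d\sigma_t&&\text{(regularity, matching)}.
\end{align*}
The middle term has size $\sqrt t$. However, it is a martingale that does not depend on $\lambda$, so it costs nothing in expectation. Scale $j\le n$ puts mass about $2^j$ at distance about $2^{-j/2}$ from $\mu$, so the last integral is about $\sum_{j\le n}2^{\alpha j}$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is $\delta$-correct. If $\mu\in\M_+$ is $\alpha$-regular, there is $C_{\mu,\alpha}<\infty$ such that for all $\delta\le e^{-2}$,
\[
\E_\mu[\tau_\delta]\le\frac{L}{D_\mu}+C_{\mu,\alpha}\,L^\alpha\log^5L .
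\]
In particular, for each $\alpha\in[0,\frac12]$ this bound holds at all $\mu\in\M_+$ outside an $\Haus^{K-2\alpha}$-null set.
\end{theorem}

\section{A problem on which every exponent occurs}\label{sec:example}

\subsection{The question and its game}

Take $K\ge2$ Gaussian arms with unit variance, and $\M=[-11,11]^K$. Define
\[
b(a)=3+2a-\sum_{j\ge1}\kappa_j\sum_{m=1}^{2^{j+2}}(a-m2^{-j})_+,\qquad\kappa_j=\frac{2^{-j}}{8j^2}.
\]
Since $\sum_j2^{j+2}\kappa_j<1$, the function $b$ is concave with slopes in $[1,2]$. Its slope drops by at least $\kappa_j$ at each multiple of $2^{-j}$ in $(0,4]$. The question is whether the bandit belongs to the convex set
\[
\mathcal C=\{\lambda:\lambda^2>0\ \text{ and }\ \lambda^1<b(\lambda^2)\}.
\]
We study it on the box $U=(0,1)\times(1,2)\times(0,1)^{K-2}\subset\mathcal C$, and write $(u,v)$ for the first two coordinates of $\mu$. Lemma~\ref{lem:value} solves the game there:
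\[
\frac1{D_\mu}=\frac2{v^2}+2\max_{a\in[0,2v]}f(a,u,v),\qquad f(a,u,v)=\frac{a(2v-a)}{v^2\,(b(a)-u)^2}.
\]
Geometrically, an ellipse centred at $(u,v)$ touches the wall $\lambda^2=0$ and is widened until it touches the curved boundary at a point $(b(a),a)$.

\subsection{Ties and the lower bound}

Call $(u,v)$ a \emph{tie of width $\eta$} if $f(\cdot,u,v)$ has two maximisers at distance at least $\eta$. At a tie, three alternatives are equally hard to reject, and two informative arms cannot keep all three balanced. The ellipse never touches a corner of $\mathcal C$, so as $u$ varies the contact point has to jump over the corners. This creates ties at all scales.

\begin{lemma}\label{lem:ties}
There are absolute constants $c_1,C_1>0$ such that for all $v\in(1,2)$ and $j\ge1$, every closed subinterval of $[0,1]$ of length $C_12^{-j}$ contains a point $u_0$ for which $(u_0,v)$ is a tie of width $c_1\kappa_j$.
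\end{lemma}

A bandit near a tie pays for it as long as the data cannot tell the two apart.

\begin{lemma}\label{lem:neartie}
There are absolute constants $c_2,C_2>0$ such that, if $\mu\in U$ and $(u_0,v)$ is a tie of width $\eta$ with $u_0\in[0,1]$, then
\[
R_\mu(\delta)\ge c_2\,\eta\sqrt L-C_2\qquad\text{whenever}\quad L\,(u-u_0)^2\le c_2 .
\]
\end{lemma}

We therefore get a lower bound on the exponent of $\mu$ from how well it is approximated by ties. Both lemmas and the next theorem are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $V\subseteq U$ be open and non-empty. For every $\alpha\in(0,\frac12)$,
\[
\Haus^{K-2\alpha}\Bigl\{\mu\in V:\limsup_{\delta\to0}\frac{R_\mu(\delta)\log^2L}{L^\alpha}>0\Bigr\}=\infty .
\]
Moreover, $\Haus^{K-1}\{\mu\in V:\liminf_{\delta\to0}R_\mu(\delta)/\sqrt L>0\}=\infty$.
\end{theorem}

\begin{corollary}[Dimension law]
Let $\alpha\in[0,\frac12]$. Every problem satisfying Assumption~\ref{ass} has $\dim_{\mathrm H}\{\mu\in\M_+:\alpha^*(\mu)\ge\alpha\}\le K-2\alpha$. For the problem of this section and every non-empty open $V\subseteq U$,
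\[
\dim_{\mathrm H}\{\mu\in V:\alpha^*(\mu)=\alpha\}=K-2\alpha .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{th:upper}, the set $\{\alpha^*>\alpha'\}$ is $\Haus^{K-2\alpha'}$-null for every $\alpha'\in[0,\frac12]$. The first claim is trivial for $\alpha=0$, and otherwise follows by letting $\alpha'\uparrow\alpha$. In the example, $V\cap\{\alpha^*\ge\alpha\}$ has positive $\Haus^{K-2\alpha}$ measure, by Theorem~\ref{th:lower} if $\alpha>0$ and trivially if $\alpha=0$. This remains true after removing the null set $\{\alpha^*>\alpha\}$.
\end{proof}

\section{Conclusion}

The square-root remainder for general pure exploration can be necessary on a dense subset of a box, but only on a set of codimension at least one. Exponent $\alpha$ can be necessary on a set of codimension $2\alpha$ and on none of larger dimension. One sampling rule attains this whole trade-off.

Our constants depend on $\mu$, and by Lemmas~\ref{lem:ties} and~\ref{lem:neartie} they cannot in general be locally bounded for $\alpha<1/2$. We did not optimise the logarithms, and at $\alpha=1/2$ the bound of \cite{dkm} is smaller. For a structure $\M$ of dimension at most $K-1$, our theorem does not rule out that all its bandits are slow. Finally, Algorithm~\ref{alg} solves up to $2^K$ games per scale. It would be interesting to obtain the same law with a pair of no-regret learners and a best-response oracle.

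\appendix

\section{Likelihood ratios and concentration}

Expanding the definition of $d$ gives, for $x,y,\lambda\in\Theta$,
\begin{equation}\label{eq:three}
d(y,\lambda)=d(x,\lambda)+(y-x)\bigl(\phi'(x)-\phi'(\lambda)\bigr)+d(y,x).
\end{equation}
The log-likelihood ratio of $\mu$ against $\lambda$ for a sample $X$ of arm $k$ is
\[
\ell_\lambda^k(X)=d(\mu^k,\lambda^k)+(X-\mu^k)\bigl(\phi'(\mu^k)-\phi'(\lambda^k)\bigr).
\]
By \eqref{eq:three}, $\ell_\lambda^k(x)=d(x,\lambda^k)-d(x,\mu^k)$ for $x\in\Theta$. We write $\ell_t(\lambda)=\sum_{s\le t}\ell_\lambda^{k_s}(X_s)$, and $\xi_1^k,\xi_2^k,\dots$ for the i.i.d.\ stream of samples of arm $k$.

\begin{lemma}\label{lem:correct}
The stopping and recommendation rules are $\delta$-correct.
\end{lemma}
\begin{proof}
An error under $\mu$ implies $\GLR_t(\mu)>\beta(t,\delta)$ for some $t$. Let $G_m^k\ge0$ be the supremum over $x\in I$ of the log-likelihood ratio of $x$ against $\mu^k$ on $\xi_1^k,\dots,\xi_m^k$. Then $\GLR_t(\mu)=\sum_kG_{m_k}^k$, where $m_k$ is the number of pulls of arm $k$.

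Chernoff's bound on both tails gives $\Prob_\mu(G_m^k>r)\le2e^{-r}$. With $\theta=L/(L+1)$ it follows that $\E_\mu e^{\theta G_m^k}\le1+2\theta/(1-\theta)=2L+1$. At most $(t+1)^{K-1}$ count vectors have sum $t$, and the streams are independent. The error probability is therefore at most
\[
\sum_{t\ge1}(t+1)^{K-1}(2L+1)^Ke^{-\theta\beta(t,\delta)}=\delta\sum_{t\ge1}(t+1)^{-2}\le\delta.\qedhere
\]
\end{proof}

Let $\mathcal E_n$ be the event that for all arms $k$ and all integers $0\le m_1<m_2\le4^n$,
\[
\Bigl|\sum_{m_1<m\le m_2}(\xi_m^k-\mu^k)\Bigr|\le n^{2/3}\sqrt{\max\{m_2-m_1,n^2\}} .
\]

\begin{lemma}\label{lem:conc}
There are $c,C>0$ such that $\Prob_\mu(\mathcal E_n^c)\le Ce^{-cn^{4/3}}$ for all $n$.
\end{lemma}
\begin{proof}
There are $\theta_0,C_0>0$ with $\E_\mu e^{\theta(\xi_1^k-\mu^k)}\le e^{C_0\theta^2}$ for $|\theta|\le\theta_0$. Put $r=\max\{m_2-m_1,n^2\}$ and $\theta=\pm n^{2/3}/(2C_0\sqrt r)$, which is admissible for large $n$. By Chernoff's bound each window fails with probability at most $2e^{-n^{4/3}/(4C_0)}$. There are at most $K16^n$ windows.
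\end{proof}

\section{Regularity of the game}\label{app:regular}

We prove Theorem~\ref{th:regular}. There are countably many restricted games, so it suffices to treat one. Fix $\pi=(i,S,\omega)$, let $p=|S|$, and discard the coordinates of $x$ outside $S$.

\subsection{A monotonicity inequality for saddle points}

Let $q$ range over the probability measures on the compact set $\Lambda_i$, with the weak topology. The payoff $P_x(w,q)=\sum_{k\in S}w^k\E_{\lambda\sim q}d(x^k,\lambda^k)$ is bilinear in $(w,q)$ and jointly continuous. By the minimax theorem, its saddle points with $w\in\triangle_\pi$ form a non-empty convex set, and one of them has $w=w_\pi(x)$. The set $\Gamma$ of triples $(x,w,q)$ such that $x\in I^S$ and $(w,q)$ is a saddle point of $P_x$ is compact.

To each triple in $\Gamma$ attach the vectors $g,z\in\R^S$ given by
\[
g^k=\phi'(x^k)-\E_{\lambda\sim q}\phi'(\lambda^k),\qquad z^k=Ax^k-\frac{g^k}{w^k},\qquad\text{where }A=\frac{2B+1}{\omega^2}.
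\]
Both are continuous on $\Gamma$.

\begin{lemma}\label{lem:mono}
Any two triples of $\Gamma$, indexed by $1$ and $2$, satisfy $|x_2-x_1|\le|z_2-z_1|$ and
\[
D_\pi(x_2)\ge D_\pi(x_1)+\sum_kg_1^kw_2^k(x_2^k-x_1^k)-(1+B)\,|x_2-x_1|\,|z_2-z_1| .
\]
\end{lemma}
\begin{proof}
Let $\zeta=x_2-x_1$. The saddle point property gives $D_\pi(x_2)\le P_{x_2}(w_2,q_1)$ and $P_{x_1}(w_2,q_1)\le D_\pi(x_1)$. With \eqref{eq:three} this yields the first inequality below, and exchanging the indices yields the second:
\begin{align}
D_\pi(x_2)&\le D_\pi(x_1)+\sum_kw_2^kg_1^k\zeta^k+B|\zeta|^2,\notag\\
D_\pi(x_1)&\le D_\pi(x_2)-\sum_kw_1^kg_2^k\zeta^k+B|\zeta|^2.\label{eq:swap}
\end{align}
Adding them shows that $\Psi=\sum_k\zeta^k(w_2^kg_1^k-w_1^kg_2^k)$ is at least $-2B|\zeta|^2$. Since the weights lie in $[\omega,1]$,
\[
|\zeta|\,|z_2-z_1|\ \ge\ \sum_kw_1^kw_2^k\zeta^k(z_2^k-z_1^k)\ =\ A\sum_kw_1^kw_2^k(\zeta^k)^2+\Psi\ \ge\ \max\{|\zeta|^2,\Psi\}.
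\]
This gives the first claim. Inequality \eqref{eq:swap} can be written as $D_\pi(x_2)\ge D_\pi(x_1)+\sum_kg_1^kw_2^k\zeta^k-\Psi-B|\zeta|^2$, which gives the second.
\end{proof}

\subsection{A volume bound}

Let $\mathcal Z\subset\R^p$ be the compact set of all vectors $z$. For $x\in I^S$, let $\mathcal Z(x,h)$ be the set of those coming from triples whose first component lies in the closed ball $\mathbb B(x,h)$.

\begin{lemma}\label{lem:volume}
There is a finite Borel measure $\nu$ on $\R^p$ such that $\diam\mathcal Z(x,h)\le h^{1-p}\,\nu(\mathbb B(x,2h))$ for all $x\in I^S$ and $h\in(0,1]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, the map $z\mapsto x$ is well defined and $1$-Lipschitz on $\mathcal Z$. By Kirszbraun's theorem it extends to a $1$-Lipschitz map $\Phi:\R^p\to\R^p$. Let $\nu_0$ be the image under $\Phi$ of Lebesgue measure on the closed $1$-neighbourhood of $\mathcal Z$. The closed $h$-neighbourhood of $\mathcal Z(x,h)$ is mapped into $\mathbb B(x,2h)$, so its volume is at most $\nu_0(\mathbb B(x,2h))$.

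The part of $\Gamma$ above the convex set $\mathbb B(x,h)\cap I^S$ is compact, and projects onto that set with connected fibres. It is therefore connected, and so is its continuous image $\mathcal Z(x,h)$.

Take a segment joining two points that realise the diameter of $\mathcal Z(x,h)$. By connectedness, each hyperplane that crosses the segment orthogonally meets $\mathcal Z(x,h)$. It thus cuts from the $h$-neighbourhood a set containing a $(p-1)$-dimensional ball of radius $h$. The volume of the neighbourhood is then at least $c_ph^{p-1}\diam\mathcal Z(x,h)$, with $c_p>0$ depending only on $p$. Take $\nu=\nu_0/c_p$.
\end{proof}

\subsection{The exceptional set}

Since $\mathcal Z$ is bounded, Lemma~\ref{lem:mono} gives the inequality of Definition~\ref{def:regular} with $\alpha=\frac12$ at every point. Now let $\alpha<\frac12$ and $s=p-2\alpha>0$, and set
\[
E=\Bigl\{x\in I^S:\limsup_{h\to0}h^{-s}\nu(\mathbb B(x,h))=\infty\Bigr\}.
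\]
Suppose that $x_1=\mu^S\notin E$. Lemma~\ref{lem:volume} gives $|z_2-z_1|\le C|x_2-x_1|^{1-2\alpha}$ for $x_2\ne x_1$ close to $x_1$, and hence for all $x_2\neq x_1$ because $\mathcal Z$ is bounded. Lemma~\ref{lem:mono} with $w_2=w_\pi(x_2)$ then gives the inequality of Definition~\ref{def:regular}, with $g=g_1$.

It remains to show that $E\times I^{K-p}$ is $\Haus^{K-2\alpha}$-null. Fix $\varepsilon\in(0,1)$. Each $x\in E$ is the centre of a ball of radius $h\le\varepsilon$ with $h^s\le\varepsilon\,\nu(\mathbb B(x,h))$. By Vitali's covering lemma there is a countable disjoint subfamily, with radii $h_m$, whose five-fold enlargements cover $E$. Then $\sum_mh_m^s\le\varepsilon\,\nu(\R^p)$.

The product of the $m$-th enlarged ball with $I^{K-p}$ can be covered by $Ch_m^{p-K}$ sets of diameter at most $Ch_m$. Over the resulting cover, the diameters raised to the power $K-2\alpha$ sum to at most $C'\sum_mh_m^s\le C'\varepsilon\,\nu(\R^p)$. Let $\varepsilon\to0$. \qed

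\section{Sample complexity proof}\label{app:upper}

We prove Theorem~\ref{th:upper}. Correctness is Lemma~\ref{lem:correct}. Fix an $\alpha$-regular $\mu\in\M_+$ and let the sampling rule run forever. Constants $C$ may depend on $\mu$, $\alpha$ and the problem, but not on $n$, $t$, $\delta$ or $\lambda$.

Let $\pi=(i,S,\omega)$ be the first restricted game with $D_\pi(\mu)=D_\mu$. Since $D_\mu>0$, we have $i=i^*(\mu)$. Take $g$ from Definition~\ref{def:regular}, extend it by zero outside $S$, and define
\[
F_\lambda^k(X)=\ell_\lambda^k(X)-g^k(X-\mu^k)\qquad(\lambda\in\Lambda_i).
\]
These affine functions have uniformly bounded coefficients. For $x\in I^S$, the definition of $w_\pi(x)$ gives $\sum_kw_\pi^k(x)\ell_\lambda^k(x^k)\ge D_\pi(x)-B|x-\mu^S|^2$. By regularity,
\begin{equation}\label{eq:key}
\sum_{k\in S}w_\pi^k(x)F_\lambda^k(x^k)\ge D_\mu-C|x-\mu^S|^{2-2\alpha}\qquad\text{for all }x\in I^S,\ \lambda\in\Lambda_i .
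\end{equation}

\subsection{The loss in one epoch}

Let $\Delta_n\ge0$ be the supremum of $\sum_s\bigl(D_\mu-F_\lambda^{k_s}(X_s)\bigr)$ over $\lambda\in\Lambda_i$ and over all initial segments, possibly empty, of the rounds of epoch $n$. We write $\|\cdot\|_r$ for the $L^r(\Prob_\mu)$ norm of a random variable.

\begin{lemma}\label{lem:epoch}
$\|\Delta_n\|_6\le Cn^42^{\alpha n}$ for all $n\ge n_0$.
\end{lemma}
\begin{proof}
We always have $\Delta_n\le C\sum_s(1+|X_s|)$, with the sum over the epoch, so $\|\Delta_n\|_{12}\le C2^n$. This covers any finite number of epochs. By H\"older's inequality and Lemma~\ref{lem:conc}, it also shows that the complement of $\mathcal E_{n-1}\cap\mathcal E_n$ contributes at most $C$ to $\|\Delta_n\|_6$.

It thus suffices to prove $\Delta_n\le Cn^42^{\alpha n}$ on $\mathcal E_{n-1}\cap\mathcal E_n$, for all $n$ beyond a deterministic threshold. For such $n$, fewer than $4^n$ samples are drawn by the end of epoch $n$. On $\mathcal E_n$ the first $Kn^2$ pulls of the epoch contribute at most $Cn^2$. We consider the remaining rounds, in the local time of Algorithm~\ref{alg}.

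\emph{The selected game.} On $\mathcal E_n$ every coordinate of $\hat\mu-\mu$ is at most $n^{-1/3}$ in absolute value. The values of the restricted games have a common Lipschitz constant. So for large $n$, the game $\pi$ passes the selection test and its finitely many predecessors fail it. The same holds in epoch $n-1$, which by \eqref{eq:track} pulled each arm of $S$ at least $\omega2^{n-2}-K$ times. Hence
\begin{equation}\label{eq:centre}
|\hat\mu^S-\mu^S|\le Cn^{2/3}2^{-n/2}.
\end{equation}

\emph{No clipping.} Let $m\ge n^2$ and $s\le t\le2^n$ with $t-s\le m$. The samples of one arm drawn between $s$ and $t$ form a window of its stream, of length at most $\min\{m,2^n\}$. By $\mathcal E_n$ and \eqref{eq:centre},
\begin{equation}\label{eq:incr}
|Y_t-Y_s|\le Cn^{2/3}\sqrt m+\min\{m,2^n\}\,|\hat\mu^S-\mu^S|\le Cn^{2/3}\sqrt m .
\end{equation}
Clipping at scale $j$ needs an increment over $2^j$ rounds that exceeds $\gamma2^{j+1}\omega h_j=\frac12\omega^2n2^{j/2}$. For large $n$ this does not happen.

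\emph{Matching.} Let $J_{j,t}=\{s:\max\{0,t-2^j\}<s\le t\}$, and define a measure on $I^S$ by
\[
\sigma_t=\Bigl(t-\gamma\sum_{j\in\mathcal J}|J_{j,t}|\Bigr)\mathrm{Dirac}(\hat\mu^S)+\gamma\sum_{j\in\mathcal J}\sum_{s\in J_{j,t}}\rho_{j,s}.
\]
It is non-negative because $\gamma|\mathcal J|\le1$, and it has mass $t$. The sum of the weights telescopes:
\[
\sum_{s=1}^tw_s=t\,w_\pi(\hat\mu)+\gamma\sum_{j\in\mathcal J}\sum_{s\in J_{j,t}}\bigl(\bar w_{j,s}-w_\pi(\hat\mu)\bigr)=\int w_\pi\,\mathrm d\sigma_t .
\]
By \eqref{eq:track}, $N_t^k$ is within $K$ of $\int w_\pi^k\,\mathrm d\sigma_t$.

To match the sample sums, introduce the moving averages $\bar Y_{j,t}=2^{-j}\sum_{t-2^j\le s<t}Y_s$. Since there is no clipping and $Y_s=0$ for $s\le0$,
\[
\gamma\sum_{s\in J_{j,t}}y_{j,s}=2^{-j-1}\sum_{t-2^j\le s<t}(Y_s-Y_{s-2^j})=\bar Y_{j,t}-\bar Y_{j+1,t}.
\]
Write $\mathcal J=\{j_0,\dots,2n-1\}$. Summing over $j$ and using the definition of $\rho_{j,s}$,
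\[
\int w_\pi^k(x)(x^k-\hat\mu^k)\,\mathrm d\sigma_t=\bar Y_{j_0,t}^k-\bar Y_{2n,t}^k .
\]
As $2^{j_0}\le2n^5$, inequality \eqref{eq:incr} gives $|Y_t-\bar Y_{j_0,t}|\le Cn^4$. It also gives $|\bar Y_{2n,t}|\le4^{-n}2^n\cdot Cn^{2/3}2^{n/2}\le C$. So $Y_t^k$ is within $Cn^4$ of the last integral.

\emph{Cost.} Since $F_\lambda^k$ is affine, $\sum_{s\le t}F_\lambda^{k_s}(X_s)=\sum_{k\in S}\bigl(N_t^kF_\lambda^k(\hat\mu^k)+Y_t^k\,(F_\lambda^k)'\bigr)$. Replace $N_t$ and $Y_t$ by the matching integrals and apply \eqref{eq:key}:
\[
\sum_{s\le t}F_\lambda^{k_s}(X_s)\ge\int\sum_{k\in S}w_\pi^k(x)F_\lambda^k(x^k)\,\mathrm d\sigma_t-Cn^4\ge tD_\mu-C\int|x-\mu^S|^{2-2\alpha}\,\mathrm d\sigma_t-Cn^4 .
\]
Finally, $|J_{j,t}|\le\min\{2^j,2^n\}\le2^{(1-\alpha)j}2^{\alpha n}$ and $h_j^{2-2\alpha}\le n^42^{-(1-\alpha)j}$. With \eqref{eq:centre} we get
\[
\int|x-\mu^S|^{2-2\alpha}\,\mathrm d\sigma_t\le C2^n|\hat\mu^S-\mu^S|^{2-2\alpha}+C\gamma\sum_{j\in\mathcal J}|J_{j,t}|\,h_j^{2-2\alpha}\le Cn^42^{\alpha n}.\qedhere
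\]
\end{proof}

\subsection{From epoch losses to the stopping time}

We return to global time. Let $M_t=\sum_{s\le t}g^{k_s}(X_s-\mu^{k_s})$. This is a martingale whose increments have a uniformly bounded exponential moment. In particular $\|M_t\|_6\le C\sqrt t$ and $\E_\mu\max_{s\le t}|M_s-M_{s-1}|\le C\log(t+1)$.

Let $\Sigma_t$ be the sum of the $\Delta_n$ over the epochs begun by round $t$. These epochs have $2^n\le Ct$, so Lemma~\ref{lem:epoch} gives $\|\Sigma_t\|_6\le Ct^\alpha\log^5(t+1)$. Since $\GLR_t(\lambda)\ge\ell_t(\lambda)$, every $t<\tau_\delta$ satisfies
\begin{equation}\label{eq:notstop}
\beta(t,\delta)\ge\inf_{\lambda\in\neg i}\ell_t(\lambda)\ge tD_\mu+M_t-\Sigma_t .
\end{equation}

Let $t_\delta=\lceil4L/D_\mu\rceil$ and $\tau'=\min\{\tau_\delta,t_\delta\}$. Apply \eqref{eq:notstop} at $t=\tau'-1$ and use $\E_\mu M_{\tau'}=0$:
\[
D_\mu(\E_\mu\tau'-1)\le\beta(t_\delta,\delta)+\E_\mu\max_{s\le t_\delta}|M_s-M_{s-1}|+\E_\mu\Sigma_{t_\delta}\le L+CL^\alpha\log^5L .
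\]
For $t\ge t_\delta$ we have $L\le tD_\mu/4$, so $\beta(t,\delta)\le tD_\mu/2$ once $t$ also exceeds a constant. For such $t$, \eqref{eq:notstop} and Markov's inequality for the sixth moment give
\[
\Prob_\mu(\tau_\delta>t)\le\Prob_\mu\bigl(|M_t|+\Sigma_t\ge tD_\mu/2\bigr)\le Ct^{-3}\log^{30}(t+1).
\]
Hence $\E_\mu[\tau_\delta-\tau']\le C$, which proves the bound. The last sentence of Theorem~\ref{th:upper} follows from Theorem~\ref{th:regular}. \qed

\section{Lower bound proof}\label{app:lower}

We work with the problem of Section~\ref{sec:example}. Throughout, $u\in[0,1]$, $v\in(1,2)$ and $a\in[0,2v]$, so that
\[
|a-v|\le2\le b(a)-u\le11\qquad\text{and}\qquad0\le f(a,u,v)\le\tfrac14 .
\]
All alternatives below agree with $\mu$ on arms $3,\dots,K$, and we list only their first two coordinates.

\subsection{The value of the game}

Consider the alternatives $\lambda_{\mathrm w}=(u,0)$ and $\lambda_a=(b(a),a)$, with non-negative weights
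\[
p_{\mathrm w}(a)=\frac2{v^2}\Bigl(1-\frac{(a-v)^2}{(b(a)-u)^2}\Bigr),\qquad p(a)=\frac2{(b(a)-u)^2}.
\]
Their total mass is $T(a)=2/v^2+2f(a,u,v)\le3$, and direct substitution gives
\begin{equation}\label{eq:equal}
p_{\mathrm w}(a)\,d(\mu^k,\lambda_{\mathrm w}^k)+p(a)\,d(\mu^k,\lambda_a^k)=\mathbf 1\{k\le2\}.
\end{equation}

\begin{lemma}\label{lem:value}
For $\mu\in U$, $1/D_\mu=\max_aT(a)$.
\end{lemma}
\begin{proof}
By \eqref{eq:equal}, $D_\mu\le1/T(a)$ for every $a$. Conversely, give weight $2\max_af$ to arm 1 and weight $2/v^2$ to arm 2. These sum to $\max_aT(a)$, so it suffices to show that every $\lambda\notin\mathcal C$ has weighted divergence at least one.

Let $a$ be the second coordinate of $\lambda$. If $a\notin(0,2v)$, arm 2 alone contributes at least one. Otherwise the first coordinate is at least $b(a)$, and the weighted divergence is at least $f(a,u,v)(b(a)-u)^2+(a-v)^2/v^2=1$.
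\end{proof}

\subsection{Ties at all scales: proof of Lemma~\ref{lem:ties}}

Fix $v$ and let $\mathcal A(u)$ be the set of maximisers of $f(\cdot,u,v)$. Since $f(v,u,v)\ge\frac1{121}$ and $f(a,u,v)\le\frac12\min\{a,2v-a\}$, they lie in $[\frac1{61},2v-\frac1{61}]$. They are also the maximisers of
\[
\psi(a,u)=\log f(a,u,v)=\chi(a)-2\log(b(a)-u),\qquad\text{where }\chi(a)=\log\frac{a(2v-a)}{v^2}.
\]
The derivative $\partial_u\psi=2/(b(a)-u)$ is strictly decreasing in $a$. Hence if $u<u'$, $a\in\mathcal A(u)$ and $a'\in\mathcal A(u')$, then $a'\le a$.

At a corner of $b$ the derivative of $\psi(\cdot,u)$ jumps upwards, so a corner is never a maximiser. Thus $b$ is differentiable at each $a\in\mathcal A(u)$, and the first-order condition reads
\[
b'(a)=H(a,u),\qquad\text{where }H(a,u)=\tfrac12\chi'(a)(b(a)-u).
\]
In particular $\frac12\chi'(a)\ge\frac1{11}$ at every maximiser. On $[\frac1{61},2v-\frac1{61}]$ the function $H(\cdot,u)$ is Lipschitz with an absolute constant $C_H$. Let $u\le u'$, $a\in\mathcal A(u)$ and $a'\in\mathcal A(u')$, with $a'\le a$. From $H(a',u')=H(a',u)-\frac12\chi'(a')(u'-u)$ we get
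\begin{equation}\label{eq:expand}
\bigl(b'(a')-b'(a)\bigr)+\frac{u'-u}{11}\le C_H\,(a-a').
\end{equation}
Both terms on the left are non-negative, the first by concavity of $b$.

Take an interval $[u,u']$ of length $22\,C_H2^{-j}$, and maximisers $a,a'$ at its ends. By \eqref{eq:expand}, $a-a'\ge2\cdot2^{-j}$, so $(a',a)$ contains a multiple $a_0$ of $2^{-j}$. Consider the set of $x\in[u,u']$ for which $\mathcal A(x)$ contains a point $\ge a_0$, and the set for which it contains a point $\le a_0$. They are closed, non-empty and cover the interval, so they share a point $u_0$.

As $a_0$ is a corner, $\mathcal A(u_0)$ contains points $a_-<a_0<a_+$. Inequality \eqref{eq:expand} with both parameters equal to $u_0$ gives $\kappa_j\le b'(a_-)-b'(a_+)\le C_H(a_+-a_-)$. \qed

\subsection{The cost of a nearby tie: proof of Lemma~\ref{lem:neartie}}

Since $R_\mu(\delta)\ge-3L$ and $\eta\le4$, we may assume that $L$ exceeds an absolute constant, by enlarging $C_2$. Take any $\delta$-correct algorithm whose stopping time $\tau$ has $\E_\mu\tau<\infty$. Let $N_t^k$ be its number of pulls of arm $k$, and let $W_t^k=\sum_{m\le N_t^k}(\xi_m^k-\mu^k)$. Then
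\[
\ell_t(\lambda)=\sum_k\bigl(N_t^kd(\mu^k,\lambda^k)+(\mu^k-\lambda^k)W_t^k\bigr).
\]

\paragraph{Change of measure.}
Let $Z$ be a convex combination of variables $\ell_\tau(\lambda)$ with $\lambda\in\neg i^*(\mu)$, and let $G=\{\hat\imath=i^*(\mu)\}$. For each such $\lambda$, we have $\E_\mu[e^{-\ell_\tau(\lambda)}\mathbf 1_G]\le\delta$ and $\E_\mu e^{-\ell_\tau(\lambda)}\le1$. Jensen's inequality gives $\E_\mu e^{L\mathbf 1_G-Z}\le2$. Therefore
\begin{equation}\label{eq:com}
\E_\mu(L-Z)_+\le\E_\mu e^{L\mathbf 1_G-Z}+L\,\Prob_\mu(G^c)\le3 .
\end{equation}

\paragraph{Two nearly optimal mixtures.}
Let $a\in\mathcal A(u)$. Since $(u_0,v)$ is a tie of width $\eta$, some $a'\in\mathcal A(u_0)$ is at distance $\varepsilon=|a-a'|\ge\eta/2$ from $a$. The slopes of $b$ lie in $[1,2]$, so for all $x\in[0,1]$,
\begin{equation}\label{eq:slope}
\frac{2\varepsilon}{121}\le\Bigl|\frac2{b(a)-x}-\frac2{b(a')-x}\Bigr|\le\varepsilon .
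\end{equation}
The function $x\mapsto\psi(a,x)-\psi(a',x)$ is non-positive at $u_0$, and it is $\varepsilon$-Lipschitz by \eqref{eq:slope}. As $f\le\frac14$, it follows that
\[
T(a)=\frac1{D_\mu}\qquad\text{and}\qquad T(a')\ge\frac1{D_\mu}-\varepsilon|u-u_0| .
\]

Let $Z_a=\bigl(p_{\mathrm w}(a)\ell_\tau(\lambda_{\mathrm w})+p(a)\ell_\tau(\lambda_a)\bigr)/T(a)$. By \eqref{eq:equal}, $T(a)Z_a=N_\tau^1+N_\tau^2+M_\tau(a)$, where
\[
M_t(a)=-\frac{2}{b(a)-u}\,W_t^1+\bigl(p_{\mathrm w}(a)v+p(a)(v-a)\bigr)W_t^2 .
\]
Hence $\tau\ge T(a)L-3(L-Z_a)_+-M_\tau(a)$, and the same holds for $a'$. The stopped martingales are bounded in $L^2(\Prob_\mu)$ because $\E_\mu\tau<\infty$, so they have mean zero at $\tau$. Put $Q_t=M_t(a)-M_t(a')$. Then $\max\{-M_\tau(a),-M_\tau(a')\}$ has mean $\frac12\E_\mu|Q_\tau|$. Taking the larger of the two lower bounds on $\tau$ and using \eqref{eq:com},
\begin{equation}\label{eq:lb}
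\E_\mu\tau\ge\frac L{D_\mu}-\varepsilon|u-u_0|L-18+\frac12\E_\mu|Q_\tau| .
\end{equation}

\paragraph{The two mixtures drift apart.}
Let $m=\lfloor L/250\rfloor$, and let $Z$ be the log-likelihood ratio at $\tau$ against the alternative $(b(v),v)$, which differs from $\mu$ only on arm 1. On the event $\{N_\tau^1\le m\}$,
\[
Z\le\frac L4+11\max_{r\le m}\Bigl|\sum_{s\le r}(\xi_s^1-u)\Bigr| .
\]
By Kolmogorov's inequality, the last term exceeds $L/4$ with probability $O(1/L)$. By \eqref{eq:com}, $\Prob_\mu(Z\le L/2)\le6/L$. So $\Prob_\mu(N_\tau^1\le m)=O(1/L)$. By Chebyshev's inequality, $\sum_{s\le m}(\xi_s^1-u)^2>m/2$ except with probability $O(1/L)$.

By \eqref{eq:slope}, the coefficient of $W^1$ in $Q$ is at least $2\varepsilon/121$ in absolute value. For large $L$ we conclude that, with probability at least $\frac12$,
\[
\sum_{t\le\tau}(Q_t-Q_{t-1})^2>x^2,\qquad\text{where }x=\frac{2\varepsilon}{121}\sqrt{m/2}.
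\]
Burkholder's weak-type inequality \cite[Theorem~3.1]{burk} states that any martingale $Q$ started at zero satisfies $x\,\Prob\bigl(\sum_t(Q_t-Q_{t-1})^2>x^2\bigr)\le3\sup_t\E|Q_t|$. Applied to $Q$ stopped at $\tau$, it gives $\E_\mu|Q_\tau|\ge x/6\ge c\,\varepsilon\sqrt L$ for an absolute $c>0$.

If $|u-u_0|\sqrt L\le c/4$, then \eqref{eq:lb} yields $\E_\mu\tau-L/D_\mu\ge c\varepsilon\sqrt L/4-18\ge c\eta\sqrt L/8-18$. \qed

\subsection{Measuring the slow sets: proof of Theorem~\ref{th:lower}}

We use two published results.
\begin{itemize}
\item \emph{Mass transference} \cite[Theorem~2]{bv}. Let $s\in(0,1)$, $x_m\in[0,1]$ and $r_m\to0$. Suppose that almost every point of $[0,1]$ lies in infinitely many of the intervals $\mathbb B(x_m,r_m)$. Then the set of points lying in infinitely many $\mathbb B(x_m,r_m^{1/s})$ has infinite $\Haus^s$ measure in every open subinterval of $[0,1]$. (The statement in \cite{bv} is on $\R$. This form follows by adding intervals centred outside $[0,1]$.)
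\item \emph{Slicing} \cite[Theorem~7.7]{mattila}. For any $E\subseteq\R\times\R^{K-1}$ and $s\in[0,1]$, the upper integral $\int^*\Haus^s\{x:(x,y)\in E\}\,\mathrm dy$ is at most a constant times $\Haus^{s+K-1}(E)$.
\end{itemize}

We may assume that $V$ is an open box, with first side $V_1$. Let $\alpha\in(0,\frac12]$ and $s=1-2\alpha$. By slicing, it suffices to fix all coordinates except $u$ and to show that the relevant set of $u\in V_1$ has infinite $\Haus^s$ measure.

For $\alpha=\frac12$, $\Haus^0$ is counting measure. By Lemma~\ref{lem:ties}, the values of $u$ that give a tie of positive width are dense in $V_1$. At each of them, Lemma~\ref{lem:neartie} with $u_0=u$ gives $\liminf_{\delta\to0}R_\mu(\delta)/\sqrt L>0$.

For $\alpha<\frac12$, let $r_j=C_12^{-j}$. For each large $j$, Lemma~\ref{lem:ties} provides a finite set $P_j\subset[0,1]$ of first coordinates of ties of width $c_1\kappa_j$, such that the intervals $\mathbb B(x,r_j)$ with $x\in P_j$ cover $[0,1]$. By mass transference, the set of $u\in V_1$ that are within $r_j^{1/s}$ of $P_j$ for infinitely many $j$ has infinite $\Haus^s$ measure.

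For such $u$ and $j$, apply Lemma~\ref{lem:neartie} with $L=c_2r_j^{-2/s}$. Then $2^{-j}$ is of order $L^{-s/2}$ and $j$ is of order $\log L$. So for some $c>0$,
\[
R_\mu(\delta)\ge c_1c_2\,\kappa_j\sqrt L-C_2\ge c\,\frac{L^{(1-s)/2}}{\log^2L}-C_2=c\,\frac{L^\alpha}{\log^2L}-C_2
\]
along a sequence $\delta\to0$. \qed

\end{document}
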